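\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}

\begin{document}

\title{Superposition and Interlacing of Spectra in Orthogonal-Unitary and Symplectic-Unitary Crossover Ensembles of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal, unitary and symplectic ensembles are tied together by superposition and decimation relations. We show that these relations have exact continuations to partially broken time reversal symmetry in the Gaussian, Laguerre and Jacobi crossover ensembles, for weight exponents $a,b\ge-1/2$. Two independent orthogonal-unitary spectra with $N$ and $N+1$ levels can be regrouped so that one part is a unitary ensemble. For even $N$, the symplectic-unitary spectrum with $N$ levels can be coupled to interlace the orthogonal-unitary spectrum with $N+1$ levels. As an application we find the upper tail of the smallest eigenvalue in the Laguerre orthogonal-unitary crossover of square matrices, with an error bound uniform in the dimension and the transition parameter. The rate function is explicit and has a third-order transition.
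\end{abstract}

\pacs{05.45.Mt, 02.10.Yn, 02.50.$-$r, 05.40.$-$a}
\maketitle

The orthogonal, unitary and symplectic ensembles (OE, UE and SE) describe systems with different behavior under time reversal, yet their spectra are related in a very direct way. If two independent OE spectra are superposed and every second level is kept, the result is a UE spectrum. This was conjectured by Dyson and proved by Gunson \cite{DG}. If every second level of a single OE spectrum is kept, the result is an SE spectrum, as shown by Mehta and Dyson \cite{MD}. Both theorems were first obtained for circular ensembles. Forrester and Rains extended them to the Gaussian, Laguerre and Jacobi ensembles and classified the weights for which they hold \cite{FR1}. These relations underlie many exact results on gap probabilities; see \cite{For} for a review.

When time reversal invariance is only partly broken, one uses the OE-UE and SE-UE crossover ensembles, obtained by running Dyson's Brownian motion \cite{Dys} for a time $\tau$. Their correlation functions are known in the Gaussian case \cite{PM} and at the hard and soft edges \cite{FNH}. Recent work treats counting fluctuations and universality for Wigner matrices \cite{New}. Kumar and Pandey \cite{KP} gave a common solution for the whole Jacobi family, and noted that certain initial weights lead to compact skew-orthogonal polynomials. Those weights are precisely the ones in the Forrester-Rains relations. This suggests the question studied here: what becomes of the superposition and decimation relations at intermediate $\tau$? To our knowledge it has not been considered. The known one-parameter extensions \cite{FR2,FR3} attach different weights to alternate levels and do not describe the breaking of time reversal invariance.

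We prove three results. The first continues the Dyson-Gunson theorem to all $\tau$, and the second does the same for the Mehta-Dyson theorem. Both are exact at finite $N$ and cover the Jacobi family with $a,b\ge-1/2$. For Gaussian and square Laguerre matrices the first becomes a method of images: two copies of the crossover ensemble are equivalent to one equilibrium trajectory observed at times $-\tau$ and $\tau$, with a row and a column added at one of the two times. The third result uses this to determine the upper tail of the smallest eigenvalue throughout the square Laguerre OE-UE crossover. That tail is classical at the two ends \cite{Edel}, but in between we know only of the Pfaffian expressions implied by \cite{FNH,KP}.

We write the levels in increasing order and put $\Delta(x)=\prod_{j<k}(x_k-x_j)$. The three families are specified by
\begin{equation}
(w,\rho,D)=\begin{cases}
\big(e^{-x^2/2},\;1,\;1/2\big), & x\in\mathbb{R}\quad\mbox{(Gaussian)},\\
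\big(x^ae^{-x},\;x,\;x/2\big), & x>0\quad\mbox{(Laguerre)},\\
\big((1-x)^a(1+x)^b,\;1-x^2,\;1-x^2\big), & |x|<1\quad\mbox{(Jacobi)}.
\end{cases}
\end{equation}
We assume $a,b\ge-1/2$ throughout. This includes the Wishart and transmission matrix models of \cite{KP}. The joint probability densities (jpd) of OE, UE and SE are proportional to $\Delta\prod w$, $\Delta^2\prod w_{\rm eq}$ and $\Delta^4\prod(\rho w)^2$, where $w_{\rm eq}=\rho w^2$. With ``even'' denoting the even-numbered levels, the relations of \cite{FR1} are the equalities in law
\begin{equation}
\label{FR}
{\rm even}({\rm OE}_N\cup{\rm OE}_{N+1})={\rm UE}_N,\qquad {\rm even}({\rm OE}_{2n+1})={\rm SE}_n .
\end{equation}

Let $p_\tau$ be the one-level semigroup with generator $w_{\rm eq}^{-1}\partial_xDw_{\rm eq}\partial_x=-w_{\rm eq}^{-1/2}\mathcal{H}_xw_{\rm eq}^{1/2}$, where $\mathcal{H}_x$ is the one-body Hamiltonian of \cite{KP}. The Brownian motion of $N$ levels is reversible with respect to ${\rm UE}_N$ and has transition density
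\begin{equation}
\label{KM}
e^{\mathcal{E}_N\tau}\,\frac{\Delta(x')}{\Delta(x)}\,\det[p_\tau(x_j,x'_k)],
\end{equation}
where $\mathcal{E}_N$ is the sum of the $N$ lowest eigenvalues of $\mathcal{H}_x$. In the coordinate $\theta$ defined by $d\theta/dx=(2D)^{-1/2}$ it obeys
\begin{equation}
\label{SDE}
d\theta(x_j)=dW_j+\Big[\gamma(x_j)+\sqrt{2D(x_j)}\sum_{k\ne j}\frac{1}{x_j-x_k}\Big]d\tau .
\end{equation}
Here the $W_j$ are independent Wiener processes, and $\gamma$ is smooth and independent of $N$. We use the following standard facts \cite{Proc}. Equation (\ref{SDE}) has a unique strong solution, even if some initial levels coincide, and its law depends continuously on the starting point. For $\tau>0$ the levels neither meet nor reach the ends of the interval. Since the drift of each level increases with the positions of the others, two solutions with the same noise preserve the order $x_j\le x_j'$ (all $j$).

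The OE-UE spectrum $O_N(\tau)$ is this process started from ${\rm OE}_N$. The SE-UE spectrum $S_{2n}(\tau)$ is the process started from ${\rm SE}_n$ with every level doubled. Our first result is the following.

\smallskip
(I) \emph{Let $O_N$ and $O_{N+1}$ be independent. Let $X(0)$ and $Y(0)$ be the even- and odd-numbered levels of $O_N(0)\cup O_{N+1}(0)$, and let $X$ and $Y$ evolve by (\ref{SDE}) with independent noises. Then}
\begin{equation}
\label{I}
\big(O_N(\tau)\cup O_{N+1}(\tau)\big)_{\tau\ge0}\;\stackrel{d}{=}\;\big(X(\tau)\cup Y(\tau)\big)_{\tau\ge0},
\end{equation}
\emph{and $X(\tau)$ is distributed as ${\rm UE}_N$ for every $\tau$. Equation (\ref{I}) also holds if both initial ensembles have any other common weight for which they are normalizable.}
\smallskip

The proof rests on an identity between determinants. Take points $z_1<\dots<z_{2N+1}$ and arbitrary functions $\varphi_0,\dots,\varphi_N$. For an index set $\alpha$ put $\Phi_\alpha=\det[\varphi_{k-1}(z_j)]$, with $j\in\alpha$ and $k=1,\dots,|\alpha|$. Then
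\begin{equation}
\label{Gun}
\sum_{|\alpha|=N}\Phi_\alpha\Phi_{\alpha^c}=2^N\,\Phi_{\rm even}\Phi_{\rm odd}.
\end{equation}
For $\varphi_k=x^k$ this is the identity used in \cite{DG,FR1}, and we adapt the argument of \cite{FR1}. Its closest relatives for general entries are Okada's formula for the square of a sum of minors, and the reflection principle for lattice paths which Byun derived from it \cite{OB}.

Consider $2n$ vectors in $\mathbb{R}^n$, and let $[\alpha]$ be the determinant of those indexed by $\alpha$, in increasing order. The sum $\sum_{|\alpha|=n}[\alpha][\alpha^c]$ is multilinear. Suppose that vectors $j$ and $j+2$ are equal. Terms with both in the same determinant vanish. The other terms cancel in pairs under the exchange of $j$ and $j+2$, which changes the sign of only the determinant containing $j+1$. The sum is therefore alternating in the even vectors and in the odd vectors, and is a multiple of $[{\rm even}][{\rm odd}]$. Taking vectors $2j-1$ and $2j$ to be the $j$th unit vector shows that the multiple is $2^n$. Now let $n=N+1$, let the first $2N+1$ vectors be $(\varphi_k(z_j))_k$, and let the last be the last unit vector. Each term of (\ref{Gun}) then occurs twice, and (\ref{Gun}) follows.

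To obtain (\ref{I}), condition on the initial union $z$. The weights cancel, and by (\ref{Gun}) for monomials the event $O_N(0)=z_\alpha$ has probability
\begin{equation}
\label{split}
\frac{\Delta(z_\alpha)\Delta(z_{\alpha^c})}{2^N\Delta(z_{\rm even})\Delta(z_{\rm odd})}.
\end{equation}
Choose times $\tau_1<\dots<\tau_n$ and bounded functions $f_i$, and let $F=\prod_i\prod_jf_i(x_j(\tau_i))$. Repeated use of Andr\'eief's formula in (\ref{KM}) gives, for $N$ levels started at $x$,
\begin{equation}
\label{F}
\langle F\rangle_x=e^{\mathcal{E}_N\tau_n}\frac{\det[\varphi_{k-1}(x_j)]}{\Delta(x)},\qquad
\varphi_k=p_{\tau_1}f_1\,p_{\tau_2-\tau_1}f_2\cdots p_{\tau_n-\tau_{n-1}}f_n\,x^k .
\end{equation}
The functions $\varphi_k$ do not depend on $N$. Average $\langle F\rangle_{z_\alpha}\langle F\rangle_{z_{\alpha^c}}$ with the probabilities (\ref{split}). The factors $\Delta(z_\alpha)\Delta(z_{\alpha^c})$ cancel, and (\ref{Gun}) gives $\langle F\rangle_{z_{\rm even}}\langle F\rangle_{z_{\rm odd}}$. These averages determine the law of the union, so (\ref{I}) holds. For the weight $w$, the first relation in (\ref{FR}) says that $X$ starts in equilibrium. This proves (I).

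We turn to the SE-UE transition. Write $x\prec y$ for the interlacing $y_1\le x_1\le y_2\le\dots\le x_N\le y_{N+1}$. If the levels of $x$ are doubly degenerate, $x\prec y$ means that they are the even-numbered levels of $y$. The second relation in (\ref{FR}) thus says exactly that $S_{2n}(0)\prec O_{2n+1}(0)$ in some coupling. In this form it survives the splitting of the Kramers doublets.

\smallskip
(II) \emph{Two solutions of (\ref{SDE}) with $N$ and $N+1$ levels, started from any $x\prec y$, can be coupled so that they interlace at all times. In particular there is a coupling with}
\begin{equation}
\label{II}
S_{2n}(\tau)\prec O_{2n+1}(\tau)\qquad\mbox{\emph{for all} }\tau\ge0 .
\end{equation}

In the Gaussian case such a coupling is provided by a Brownian matrix and its minor \cite{ANM}. The reflecting couplings of \cite{War} include Laguerre and Jacobi processes, but require special initial distributions. We therefore give a direct construction.

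Suppose first that each of $x$ and $y$ has distinct levels. Call two neighbors in the chain $y_1,x_1,y_2,\dots$ a link, and measure its length in $\theta$. Go through the links in order of increasing length, selecting each one that shares no level with a link already selected. Links of length zero are disjoint, so all of them are selected. Drive the two ends of each selected link by the same Wiener process, and use independent noises otherwise. When an unselected link reaches length zero, select afresh. Within each spectrum the noises are independent, so both spectra have the correct law.

We claim that a selected link cannot acquire negative length. Between selections its length is continuously differentiable, because the noise cancels. Suppose that the spectra interlace and that both ends of the link are at $z$. Remove these two levels and form
\begin{equation}
R(u)=\frac{\prod'_k(u-y_k)}{\prod'_k(u-x_k)}=u+{\rm const}-{\sum_k}'\frac{\beta_k}{u-x_k}.
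\end{equation}
The remaining levels interlace and differ from $z$, so $\beta_k\ge0$ and $R'(z)\ge1$. By (\ref{SDE}), the drift of the $y$ end minus that of the $x$ end is $\sqrt{2D(z)}\,R'(z)/R(z)$. If the $y$ end comes second in the chain, an even number of levels lie above $z$ and $R(z)>0$. If it comes first, that number is odd and $R(z)<0$. In both cases the length has a strictly positive derivative, which proves the claim.

The selection times cannot accumulate at a finite time $\tau_*$. Each spectrum solves (\ref{SDE}), so it has distinct interior levels at $\tau_*$, and the links vanishing at $\tau_*$ are disjoint. Shortly before $\tau_*$ they are shorter than all other links, whose lengths stay bounded below. They are then all selected, and no further selection occurs before $\tau_*$. Finally, initial data with coinciding levels are limits of strictly interlacing data. The corresponding couplings are tight because their marginals converge, and any limit point interlaces. This proves (II).

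The couplings in (I) and (II) pass by tightness to local limits taken with a common unfolding. In particular they apply to the universal bulk processes with transition parameter $\lambda$ \cite{PM,KP}. For every $\lambda$, the union of two independent OE-UE processes contains a UE process. Also, the OE-UE and SE-UE processes can be coupled so that their level counts in any interval differ by at most one.

We next express the two relations in terms of matrices, for the Gaussian case and the square Laguerre case $a=-1/2$. In the former, let $\Lambda(M)$ be the spectrum of a Hermitian matrix $M$, let $G$ have density proportional to $e^{-{\rm tr}\,G^2}$, and put $r=e^{-2\tau}$. In the latter, let $\Lambda(M)$ be the spectrum of $MM^\dag$, let $G$ be a complex square matrix with density proportional to $e^{-2{\rm tr}\,GG^\dag}$, and put $r=e^{-\tau}$. In both cases the motion of the levels over time $\tau$ is induced by the flow $M\mapsto\sqrt r\,M+\sqrt{1-r}\,G$ \cite{Dys,Proc}. Let $M^O_N$ and $M^S_{2n}$ be the matrices obtained in this way from the OE and SE. Define
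\begin{equation}
\label{border}
\mathcal{B}(M)=\begin{pmatrix}M&\sqrt{1+r}\,v\\ \sqrt{1+r}\,v^\dag&g\end{pmatrix}\ \mbox{(Gaussian)},\qquad
\mathcal{B}(M)=\begin{pmatrix}M&\sqrt{1+r}\,v\\ \sqrt{1-r}\,u^\dag&g\end{pmatrix}\ \mbox{(Laguerre)}.
\end{equation}
The entries of $u$ and $v$ are circular complex Gaussians of mean square $1/2$, and $g$ is distributed as $M_1^O$. All of these are independent of each other and of $M$. Then
\begin{equation}
\label{image}
\Lambda(M_N^O)\cup\Lambda(M_{N+1}^O)\stackrel{d}{=}\Lambda(G)\cup\Lambda(\mathcal{B}(G')),\qquad G'=rG+\sqrt{1-r^2}\,G'',
\end{equation}
\begin{equation}
\label{SO}
\Lambda(M^O_{2n+1})\stackrel{d}{=}\Lambda(\mathcal{B}(M^S_{2n})).
\end{equation}
The two matrices on the left of (\ref{image}) are independent, and $G''$ is an independent copy of the $N\times N$ matrix $G$. Thus $G$ and $G'$ are an equilibrium pair separated by time $2\tau$.

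At $\tau=0$ these formulas follow from the rank-one constructions of \cite{FR3}. Let $\Lambda(M)$ consist of distinct levels $x_j$, each of multiplicity $q=1$ or $2$. Then $\Lambda(\mathcal{B}(M))$ consists of the $x_j$ with multiplicity $q-1$, together with the zeros of
\begin{equation}
y-g-\sum_j\frac{\Gamma_j}{y-x_j}\quad\mbox{or}\quad 1-\frac{g^2}{y}-\sum_j\frac{\Gamma_j}{y-x_j},
\end{equation}
respectively. The $\Gamma_j$ are independent gamma variables of shape $q$ and unit scale. By Corollaries 3 and 4 of \cite{FR3}, the zeros have density proportional to $\Delta(y)\prod_kw(y_k)\prod_{j,k}|y_k-x_j|^{q-1}$ on $x\prec y$. For $q=1$ this is the law of $Y(0)$ given $X(0)$, by (\ref{Gun}). For $q=2$ it is the law of the odd levels of ${\rm OE}_{2n+1}$ given the even ones.

Now apply the flow. It evolves the upper left block and turns the border with $r=1$ into (\ref{border}). With (\ref{FR}) this gives (\ref{SO}). For (\ref{image}), use (I) and evolve an equilibrium matrix and its bordered version with independent noises. The two evolved copies of the block have the joint law of $G$ and $G'$.

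From here on we consider the square Laguerre case. The entries of $M_N^O$ have independent real and imaginary parts with variances $(1\pm e^{-\tau})/4$. Let $E_N(s)$ be the probability that all levels of $O_N(\tau)$ exceed $s$. Put $t=\tanh(\tau/2)$ and $\sigma_c=\sinh^2(\tau/2)$, and define
\begin{equation}
\label{rate}
I(\sigma)=\begin{cases}
\displaystyle 2\sigma-\frac{\sigma^2}{2\sinh^2\tau}, & 0\le\sigma\le\sigma_c,\\[3mm]
\displaystyle \sigma+\frac{\eta^2}{1-\eta^2}-\frac{\eta^2}{8}+\frac14\ln\frac{1-t^2}{1-\eta^2}, & \sigma\ge\sigma_c,
\end{cases}
\end{equation}
where $\eta\in[t,1)$ is the unique solution of $\eta^3/(1-\eta^2)=\sigma t$.

\smallskip
(III) \emph{There is an absolute constant $C$ such that, for all $N\ge1$, $0<\tau<\infty$ and $s>0$,}
\begin{equation}
\label{III}
-C\big(1+s+\sqrt{Ns}\big)\;\le\;\ln E_N(s)+N^2I(s/N)\;\le\;4s .
\end{equation}

We shall see that $\sigma\le I(\sigma)\le2\sigma$. The relative error in $\ln E_N$ therefore vanishes whenever $N$ and $Ns$ both grow, however $\tau$ varies with them. Below, $C$ denotes absolute constants whose values may change.

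Let $T_N$ be the probability that all levels of both $G$ and $G'$ exceed $s$. The proof has three steps. We evaluate $T_N$ exactly, estimate the result, and then compare $T_N$ with $E_NE_{N+1}$. The exact evaluation is
\begin{equation}
\label{Toep}
T_N=e^{-2Ns}Z_N,\qquad Z_N=\Big\langle e^{-2s\sum_jP(\phi_j)}\Big\rangle_{\rm CUE},\qquad P(\phi)=\frac{1-r^2}{|1-re^{i\phi}|^2},
\end{equation}
where the $\phi_j$ are the eigenangles of the $N$-dimensional circular unitary ensemble (CUE). For $N=1$ this is a known representation of the bivariate Rayleigh distribution \cite{SA}.

To prove (\ref{Toep}), use the orthonormal Laguerre functions $\psi_j(x)=\sqrt2L_j(2x)e^{-x}$, for which $e^{-2\tau\mathcal{H}_x}\psi_j=r^{2j}\psi_j$. Let $\chi$ be the indicator of $x>s$. By (\ref{KM}) and Andr\'eief's formula,
\begin{equation}
\label{Gram}
T_N=r^{-N(N-1)}\det\big[(\chi\psi_j,e^{-2\tau\mathcal{H}_x}\chi\psi_k)\big]_{j,k=0}^{N-1}.
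\end{equation}
Put $\psi_j^s(x)=\chi(x)\psi_j(x-s)$. Then $\chi\psi_j$ equals $e^{-s}\psi_j^s$ plus a combination of the $\psi^s_k$ with $k<j$. We may thus replace $\chi\psi_j$ by $\psi^s_j$ in (\ref{Gram}), extracting the factor $e^{-2Ns}$. The Laguerre generating function gives, for $|z|<1$,
\begin{equation}
\sum_n(f,\psi_n)z^n=\frac{\sqrt2}{1-z}\int_0^\infty f(x)\,e^{-x(1+z)/(1-z)}dx ,
\end{equation}
and for $f=\psi_j^s$ this equals $z^je^{-s(1+z)/(1-z)}$. Parseval's formula on $|z|=r$ yields
\begin{equation}
(\psi_j^s,e^{-2\tau\mathcal{H}_x}\psi_k^s)=r^{j+k}\int_0^{2\pi}e^{i(j-k)\phi}e^{-2sP(\phi)}\frac{d\phi}{2\pi}.
\end{equation}
The powers of $r$ cancel in (\ref{Gram}), and the remaining Toeplitz determinant is $Z_N$.

In the second step we estimate $Z_N$, with $\sigma=s/N$. For a probability measure $\mu$ on the circle let
\begin{equation}
\mathcal{C}(\mu)=-\iint\ln|e^{i\phi}-e^{i\phi'}|\,d\mu\,d\mu=\sum_{n\ge1}\frac{|\hat\mu_n|^2}{n},\qquad
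J(\sigma)=\min_\mu\Big[2\sigma\int P\,d\mu+\mathcal{C}(\mu)\Big].
\end{equation}
The function $J$ is increasing and concave, and $0\le J\le2\sigma$. Since the functional is convex, $\mu$ is the minimizer if there is a constant $\ell$ such that
\begin{equation}
\label{EL}
2\sigma P(\phi)-2\int\ln|e^{i\phi}-e^{i\phi'}|\,d\mu(\phi')\ge\ell,\quad\mbox{with equality on the support of }\mu .
\end{equation}
We find such a measure below, with a continuous density $\varrho$ relative to $d\phi/2\pi$. Writing $H=\int\ln\varrho\,d\mu$, we claim that
\begin{equation}
\label{ZN}
-N^2J-NH\le\ln Z_N\le-N^2J .
\end{equation}

For the upper bound we use the inequality form of the strong Szeg\H{o} theorem \cite{Sim}: for real continuous $f$,
\begin{equation}
\ln\big\langle e^{\sum_jf(\phi_j)}\big\rangle_{\rm CUE}\le N\hat f_0+\sum_{n\ge1}n|\hat f_n|^2 .
\end{equation}
Take $f=-N\ell-2N\int\ln|e^{i\phi}-e^{i\phi'}|\,d\mu(\phi')$. By (\ref{EL}), $f\ge-2sP$ and $\ell=J+\mathcal{C}(\mu)$. The right side is then $-N^2\ell+N^2\mathcal{C}(\mu)=-N^2J$.

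For the lower bound we change variables and apply Jensen's inequality, in the spirit of \cite{Joh}. Suppose that $\varrho>0$. Let $\Psi$ be an increasing map, with $\Psi(\phi+2\pi)=\Psi(\phi)+2\pi$, which carries the uniform measure to $\mu$. Put $L(\phi,\phi')=\ln|(e^{i\Psi(\phi)}-e^{i\Psi(\phi')})/(e^{i\phi}-e^{i\phi'})|$. Substituting $\Psi(\phi_j)$ for $\phi_j$ in the CUE integral and using the CUE two-level function, we get
\begin{equation}
\ln Z_N\ge-2N^2\sigma\int P\,d\mu-NH+\iint L(\phi+h,\phi)\Big[N^2-\frac{\sin^2(Nh/2)}{\sin^2(h/2)}\Big]\frac{d\phi\,dh}{4\pi^2}.
\end{equation}
The term $N^2$ in the bracket contributes $-N^2\mathcal{C}(\mu)$. For fixed $h\in(0,2\pi)$ the increment $\Psi(\phi+h)-\Psi(\phi)$ has mean $h$, and $\ln\sin(h/2)$ is concave. Hence $\int L(\phi+h,\phi)\,d\phi\le0$, and the other term is nonnegative. If $\varrho$ has zeros, apply this to $(1-\epsilon)\varrho+\epsilon$ and let $\epsilon\to0$. This proves (\ref{ZN}).

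We now find $\mu$. For $\sigma\le\sigma_c=(1-r)^2/4r$, the function $\varrho=1-4\sigma\sum_{n\ge1}nr^n\cos n\phi$ is nonnegative and makes the left side of (\ref{EL}) constant. It gives
\begin{equation}
\label{weak}
J=2\sigma-\frac{\sigma^2}{\sinh^2\tau},\qquad
H\le\int(\varrho-1)^2\frac{d\phi}{2\pi}=\frac{8\sigma^2r^2(1+r^2)}{(1-r^2)^3}\le\frac{\sigma^2}{\sigma_c^{3/2}}\le\sqrt\sigma .
\end{equation}

For $\sigma>\sigma_c$ a gap opens in the support, as in the Gross-Witten model \cite{GW}. Put $k=\cot(\phi/2)$, so that $P=t(1+k^2)/(1+t^2k^2)$. Up to a constant, the left side of (\ref{EL}) is $\mathcal{V}(k)-2\int\ln|k-k'|\,d\mu(k')$, where $\mathcal{V}=\ln(1+k^2)+2\sigma P$. Define $c,d>0$ by $1+c^2=(1-t^2)/(1-\eta^2)$ and $d^2=c^2+t^2$. Then $d=\eta\sqrt{1+c^2}$ and $\sigma t(1-t^2)=d^3/\sqrt{1+c^2}$. We take, on $|k|\le1/c$,
\begin{equation}
\label{mu}
d\mu=\frac{Q(k)}{\pi}\sqrt{1-c^2k^2}\,dk,\qquad
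Q(k)=\frac{1}{\sqrt{1+c^2}}\Big[\frac{1-t^2}{(1+k^2)(1+t^2k^2)}+\frac{2d^2}{(1+t^2k^2)^2}\Big].
\end{equation}
To verify this choice, consider
\begin{equation}
\label{St}
\frac{\mathcal{V}'(k)}2-Q(k)\,k\sqrt{c^2-k^{-2}},\qquad\mbox{where}\quad
\frac{\mathcal{V}'(k)}2=\frac{k}{1+k^2}+\frac{2\sigma t(1-t^2)k}{(1+t^2k^2)^2}.
\end{equation}
The square root equals $\sqrt{1+c^2}$ at $k=\pm i$. Near $k=\pm i/t$ it equals $d+t^2(1+t^2k^2)/2d$ to first order. It follows that all poles in (\ref{St}) cancel. The function behaves as $1/k$ at infinity, so it is the Stieltjes transform of (\ref{mu}), which has mass one. Consequently the $k$ derivative of the left side of (\ref{EL}) vanishes on the support. Outside the support it has the sign of $k$, since $Q>0$. This proves (\ref{EL}).

The integrals of $(1+t^2k^2)^{-2}$ and $k^2(1+t^2k^2)^{-3}$ against $\sqrt{1-c^2k^2}\,dk/\pi$ are $1/(2d)$ and $1/(8d^3)$. Therefore
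\begin{equation}
\label{Jp}
\frac{J'(\sigma)}2=\int P\,d\mu=\frac{t}{\sqrt{1+c^2}}\Big[d+\frac{3(1-t^2)}{4d}\Big]=\frac t4\Big(\eta+\frac3\eta\Big).
\end{equation}
Integrating from $\eta=t$ and using (\ref{weak}), we find that $\sigma+J/2$ is the function $I$ of (\ref{rate}) in both ranges. In particular $I$ is increasing and $\sigma\le I\le2\sigma$.

It remains to bound $H$ for $\sigma>\sigma_c$. From (\ref{mu}), $\varrho\le1+\delta$, where $\delta=2d^2(1+k^2)/(1+t^2k^2)^2$ on the support and $\delta=0$ elsewhere. Since $c^2k^2\le1$ on the support, we have $\delta\le2d^2+2$. Also $\int\delta\,d\phi/2\pi\le4d^2/[\pi\max(c,t)]\le2d$. Thus $H$ is at most both $2d(3+2d^2)$ and $\ln(3+2d^2)$, which gives $H\le10d$. Finally $d^2\le\eta^2/(1-\eta^2)=\sigma t/\eta\le\sigma$. Combining this with (\ref{Toep}), (\ref{ZN}) and (\ref{weak}), we obtain
\begin{equation}
\label{TN}
-10\sqrt{Ns}\le\ln T_N+2N^2I(s/N)\le0 .
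\end{equation}

In the third step we prove
\begin{equation}
\label{comp}
E_{N+1}\le E_N,\qquad E_NE_{N+1}\le T_N,\qquad E_NE_{N+1}\ge e^{-C(1+s+\sqrt{Ns})}\,T_N\quad(Ns\ge1),
\end{equation}
the condition $Ns\ge1$ being needed only in the last inequality. For the first, rotate a real Gaussian matrix of size $N+1$ from the left so that its first column has only its top entry nonzero. The lower right block is a real Gaussian matrix of size $N$. Cauchy's interlacing theorem gives a coupling with $O_N(0)\prec O_{N+1}(0)$, and (II) preserves this.

For the second, let $\Pi(x)$ be the probability that the levels started at $x$ all exceed $s$ at time $\tau$. By (I), $E_NE_{N+1}=\langle\Pi(X(0))\Pi(Y(0))\rangle$. By (II), $\Pi(Y(0))\le\Pi(X(0))$. By reversibility, $\langle\Pi(X(0))^2\rangle=T_N$.

For the third we use (\ref{image}) and condition on the event defining $T_N$. We need a lower bound on the conditional probability that all levels of $\mathcal{B}=\mathcal{B}(G')$ exceed $s$. Write the levels of $G'$ as $s+y_j$. By unitary invariance of $u$ and $v$ we may take $G'={\rm diag}(\sqrt{s+y_j})$. The desired event says that $\left(\begin{smallmatrix}-\sqrt s&\mathcal{B}\\ \mathcal{B}^\dag&-\sqrt s\end{smallmatrix}\right)$ has $N+1$ positive eigenvalues. The submatrix belonging to $G'$ has $N$ positive and $N$ negative eigenvalues. Its $2\times2$ Schur complement has diagonal entries $-\sqrt s(1+U)$ and $-\sqrt s(1+V)$ and off-diagonal entry $g-\zeta$, where
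\begin{equation}
U=(1-r)\sum_j\frac{|u_j|^2}{y_j},\qquad V=(1+r)\sum_j\frac{|v_j|^2}{y_j},\qquad
\zeta=\sqrt{1-r^2}\sum_j\frac{\sqrt{s+y_j}}{y_j}\,\bar u_jv_j .
\end{equation}
By additivity of inertia, the event is therefore
\begin{equation}
\label{event}
|g-\zeta|^2>s(1+U)(1+V).
\end{equation}

Let $\nu$ be the conditional law of $y$, and let $\nu_0$ be the law ${\rm UE}_N$, whose weight is $e^{-2y}$. Conditioning on the levels of $G'$ alone would give $\nu_0$, because the weight is exponential. Hence $d\nu/d\nu_0=\omega(y)/Z_N$, where $\omega(y)$ is the probability that levels started at $s+y$ all exceed $s$ at time $2\tau$. The function $\omega$ is increasing, because (\ref{SDE}) preserves order. Moreover $d\nu/d\nu_0\le1/Z_N\le e^{2Ns}$, by Jensen's inequality.

Put $m=\sqrt{N/s}$, and let $\Theta(y)$ be the probability that $\sum_j|v_j|^2/y_j\le m$. This function is also increasing. Under $\nu_0$ the sum is distributed as $v^\dag(GG^\dag)^{-1}v$. By unitary invariance this has the law of $\|v\|^2$ divided by the squared distance of one row of $G$ from the span of the others. It is thus a ratio of independent gamma variables of shapes $N$ and $1$ and equal scale, so $\int\Theta\,d\nu_0=(1+1/m)^{-N}\ge e^{-\sqrt{Ns}}$. The density of $\nu_0$ is a product of one-level factors and factors $(y_k-y_j)_+^2$, and is therefore log-supermodular. For such a density the FKG inequality \cite{KR} says that increasing functions are positively correlated. Hence
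\begin{equation}
\label{FKG}
\int\Theta^2d\nu\ge\int\Theta^2d\nu_0\ge e^{-2\sqrt{Ns}} .
\end{equation}

Let $K\ge4$ be an absolute constant, to be fixed shortly. Suppose first that $tm\le K$. We require both $\sum_j|u_j|^2/y_j$ and $\sum_j|v_j|^2/y_j$ to be at most $m$, which has probability $\Theta^2$ given $y$. Since $1-r^2\le4t$, the right side of (\ref{event}) is then at most $A=s+(2+4K)\sqrt{Ns}$. The real part of $g$ is a centered Gaussian of variance at least $1/4$. Whatever the value of $\zeta$, it follows that $|g-\zeta|^2>A$ with probability at least $\Pr({\rm Re}\,g>\sqrt A)\ge e^{-4A-2}$. With (\ref{FKG}) this gives the last inequality of (\ref{comp}).

Suppose instead that $tm>K$. Here we make one term of $\zeta$ large. Szarek's theorem \cite{Sz} provides absolute constants $c_1,c_2,c_3>0$ such that, for $l\le N/2$, the $l$th level of the square Laguerre ${\rm OE}_N$ lies in $[c_1l^2/N,c_2l^2/N]$ except with probability at most $Ce^{-c_3l^2}$. The same holds for $\nu_0$ with other constants, since by (\ref{FR}) its $l$th level lies between the $l$th levels of ${\rm OE}_N$ and ${\rm OE}_{N+1}$. Take $l=\lceil K\sqrt{Ns}/4\rceil$. Since $Ns\ge1$ and $m>K$, we have $l\le K\sqrt{Ns}/2\le N/2$. Fix $K$ so large that the event $\Omega=\{4s\le y_l\le c_2K^2s\}$ satisfies $\nu_0(\Omega^c)\le e^{-4Ns}/2$. Then $\nu(\Omega^c)\le e^{-2Ns}/2$, and (\ref{FKG}) gives
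\begin{equation}
\label{Om}
\int_\Omega\Theta^2d\nu\ge\tfrac12e^{-2\sqrt{Ns}} .
\end{equation}

For $y\in\Omega$ we require the two sums over $j\ne l$ to be at most $m$, and also $|u_l|^2,|v_l|^2\ge2my_l$. This has probability at least $\Theta^2e^{-8my_l}\ge\Theta^2e^{-C\sqrt{Ns}}$. Because $(1\pm r)m\ge tm>1$, we then have
\begin{equation}
1+U\le2(1-r)\frac{|u_l|^2}{y_l},\qquad 1+V\le2(1+r)\frac{|v_l|^2}{y_l}.
\end{equation}
The $l$th term $\zeta_l$ of $\zeta$ therefore satisfies $|\zeta_l|^2\ge\frac14(s+y_l)(1+U)(1+V)>s(1+U)(1+V)$. Its phase is uniform and independent of $g-\zeta+\zeta_l$ and of all the moduli. Thus $|g-\zeta|\ge|\zeta_l|$ with probability at least $1/2$, and in that case (\ref{event}) holds. With (\ref{Om}) this completes the proof of (\ref{comp}).

We can now deduce (III). For $Ns\ge1$ the lower bound follows from $E_N^2\ge E_NE_{N+1}$, (\ref{comp}) and (\ref{TN}). For $Ns<1$ it follows from $E_N(s)\ge E_N(1/N)\ge e^{-C}$. For the upper bound with $N\ge2$ we have $E_N^2\le E_{N-1}E_N\le T_{N-1}$. Since $I$ is increasing and $I\le2\sigma$, (\ref{TN}) gives
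\begin{equation}
-\ln E_N\ge(N-1)^2I(s/N)\ge N^2I(s/N)-4s .
\end{equation}
For $N=1$ the upper bound is immediate from $I(s)\le2s$. This proves (III).

For large $N$ at fixed $\tau$ and $\sigma>0$, (\ref{III}) gives $N^{-2}\ln E_N(N\sigma)\to-I(\sigma)$. Below $\sigma_c$ we have $I''=-1/\sinh^2\tau$. Above it, (\ref{Jp}) gives $I''=-t^2(1-\eta^2)^2/4\eta^4$. The two values agree at $\eta=t$, as do those of $I$ and $I'$, whereas $I'''$ jumps from zero to a positive value. The transition at $\sigma_c$ is therefore of third order. It is absent at both ends of the crossover, where $I=\sigma$ and $I=2\sigma$.

The same limit holds for the corresponding probability $E_N^S$ in the SE-UE crossover, with $N$ even. By (II), $E_N^S(s)\ge E_{N+1}(s)$. Conversely, suppose in (\ref{SO}) that $|g|>\sqrt s$ and $\|u\|,\|v\|\le1/2$. For $s=N\sigma$ this has probability $e^{-O(N\ln N)}$. The off-diagonal blocks of $\mathcal{B}$ then change each singular value by at most one, so $E_{N+1}((\sqrt s-1)^2)\ge e^{-O(N\ln N)}E_N^S(s)$. Since $I$ is continuous, $N^{-2}\ln E^S_N(N\sigma)\to-I(\sigma)$.

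The uniformity of (\ref{III}) also gives the hard-edge regime of the OE-UE crossover. Put $s=\xi/N$ and $\tau=2\kappa/N$. In terms of the transition parameter of \cite{KP}, evaluated near the hard edge, $\kappa=\pi^2\lambda^2/2$. As $N\to\infty$, every limit point of $-\ln E_N$ lies within $C(1+\sqrt\xi)$ of
\begin{equation}
\label{hard}
\begin{cases}
\displaystyle 2\xi-\frac{\xi^2}{8\kappa^2}, & \xi\le\kappa^2,\\[3mm]
\displaystyle \xi+\frac98(\kappa\xi)^{2/3}-\frac{\kappa^2}{4}, & \xi\ge\kappa^2,
\end{cases}
\end{equation}
with $C$ independent of $\kappa$. For comparison, the exact limits are $\xi+\sqrt{2\xi}$ for real matrices and $2\xi$ for complex matrices \cite{Edel}. The former shows that the term $\sqrt{Ns}$ in (\ref{III}) cannot be reduced. At any finite $\kappa$, however large, the far tail has the orthogonal rate. At any positive $\kappa$, however small, its first correction is of order $\xi^{2/3}$, a power that occurs in neither invariant ensemble. In the communication problem mentioned in \cite{KP}, with equal numbers of transmitting and receiving antennas, $E_N(s)$ is the probability that every eigenchannel has gain above $s$.

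In summary, the relations of Dyson, Gunson and Mehta persist at every stage of time reversal symmetry breaking, in the forms (\ref{I}) and (\ref{II}), for the Jacobi family with $a,b\ge-1/2$. For Gaussian and square Laguerre matrices they convert the Pfaffian crossover problem into a two-time problem for the unitary ensemble, modified by one row and one column. For the smallest eigenvalue of square Laguerre matrices this gives the uniform estimate (\ref{III}) in the OE-UE case, and the same rate function at order $N^2$ in the SE-UE case. We have not determined the corresponding rate function for rectangular matrices, or the terms of order $\sqrt\xi$ and below in (\ref{hard}).

\end{document}
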